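# Penalized Maximum Likelihood in Tame Models: Almost Everywhere Efficiency without Cramér Conditions

Claude

*Autonomous unpublished manuscript*

Running headline: Efficiency of the penalized MLE in tame models

ABSTRACT. Parametric models with a possibly unbounded likelihood are considered. The density is assumed to be tame, that is, definable in an o-minimal structure, as are the usual explicit families and their finite mixtures. Suppose that it is continuous in the parameter, locally admits an integrable envelope, and has locally integrable Fisher information. We prove that, in any dimension and at almost every parameter with non-singular information, every consistent maximum likelihood estimator is asymptotically normal and efficient. No domination of derivatives, common support or score moment beyond the second is required. The result persists under a positive continuous penalty, and for rounded, censored or partly latent data. Under a logarithmic moment condition, a fixed penalty on the height of the density gives Hellinger consistency over the whole parameter space. For directly observed identifiable models the two results combine to give an efficient global estimator. Examples show that neither tameness nor the exceptional null set can be dropped.

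Key words: asymptotic efficiency, Fisher information, incomplete data, mixtures, o-minimal structures, penalized maximum likelihood.

## 1 Introduction

Finite mixtures are the best known models in which maximum likelihood breaks down: one component may concentrate on an observation and send the likelihood to infinity (Kiefer and Wolfowitz, 1956). For univariate normal mixtures, Ciuperca, Ridolfi and Idier (2003) multiply the likelihood by a fixed function that vanishes quickly at the singularities. They give consistency and efficiency theorems for the resulting penalized maximum likelihood estimator (MLE), and they suggest in their Section 5 that consistency extends to other degenerate kernels. This raises a general question. For which models does a fixed penalty deliver the efficient estimator that maximum likelihood was meant to provide?

Consistency has since been studied family by family. Chen, Tan and Zhang (2008) give a new proof for normal mixtures, Chen and Tan (2009) consider the multivariate case, and Tanaka (2009) treats location-scale kernels. Chen (2017) reviews the subject. Efficiency, when it is obtained, comes from a Taylor expansion with dominated derivatives in the manner of Cramér (1946). That argument is unavailable for a kernel with a cusp or a moving support.

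The efficiency statement itself involves only the Fisher information. For a real parameter, Le Cam (1970) derives it from conditions on the derivative in quadratic mean. For a parameter of dimension $k\ge2$ the general theorems ask for more. Ibragimov and Has'minskii (1981) use moment conditions of order greater than $k$. Huber (1967), Pollard (1985) and van der Vaart (1998, Theorem 5.39) assume uniform control of the increments of the score or of the log-density. The underlying obstacle is that a square integrable gradient does not control the supremum of a function of several variables.

Particular models have therefore needed separate arguments. Smith (1985) studies families with an unknown endpoint, Bücher and Segers (2017) the generalized extreme value distribution, and Reverbel and Segers (2026) a Fréchet regression on an unrestricted parameter space.

We show that the obstacle disappears, at almost every parameter, when the density is *tame*. The local assumptions are continuity in the parameter, an integrable envelope for the density itself, and local integrability of the information. Under them, consistent maximizers are efficient at almost every parameter with non-singular information (Theorems 4.2 and 4.3). Only the complete data density has to be tame, so the observed density may be an intractable integral. A fixed penalty supplies Hellinger consistency under a logarithmic moment condition (Theorem 4.1). To our knowledge, no earlier theorem gives efficiency in several dimensions from local assumptions of this kind.

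The main idea is geometric. Away from a set of codimension two, a continuous tame function attains its extrema over any box on the *edges* of the box. Edges are one-dimensional, so the information controls the function there. At a typical parameter, the exceptional set comes within distance $\varepsilon$ with probability $O(\varepsilon^2)$, which is just small enough.

The use of a maximum principle to bound oscillations goes back to Lebesgue (1907); see also Manfredi (1994). Lemmas 3.1 and 3.2 are versions of the cutting lemma of combinatorial geometry (see Chernikov, Galvin and Starchenko, 2020). The passage from brackets to consistency follows Barron and Cover (1991) and Wong and Shen (1995). Le Cam and Yang (1988) show that local asymptotic normality survives loss of information, and Theorem 4.3 contains a uniform version suited to maximization.

## 2 Penalized Likelihood

An o-minimal structure is a collection of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets, is stable under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. We fix one and call its sets *tame*. A function or a family of sets is tame if its graph is. The structure can be chosen to contain everything built in finitely many steps from algebraic operations, inequalities, $\exp$, $\log$ and the gamma function on $(0,\infty)$ (van den Dries and Speissegger, 2000).

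Let $\Theta\subset\mathbb R^k$, and let $f:\mathbb R^d\times\Theta\to[0,\infty)$ be tame. Each $f_\theta=f(\cdot\,;\theta)$ is a probability density with respect to an arbitrary $\sigma$-finite Borel measure $\mu$. Put $s=\sqrt f$. Let $\dot s(x;\theta)$ be the gradient of $s(x;\cdot)$ if this function is $C^1$ near $\theta$, and zero otherwise. Note that $\dot s=0$ wherever $s=0$. The Fisher information is

$$I(\theta)=4\int\dot s(x;\theta)\,\dot s(x;\theta)^t\,\mu(dx).$$

For efficiency we use the following conditions on an open set $U\subset\Theta$:

1) $f(x;\cdot)$ is continuous on $U$ for $\mu$-almost every $x$;

2) $\int\sup_{\theta\in K}f(x;\theta)\,\mu(dx)<\infty$ for every compact $K\subset U$;

3) $\int_K\operatorname{tr}I(\theta)\,d\theta<\infty$ for every compact $K\subset U$.

An *observation mechanism* consists of a $\sigma$-finite measure $\nu$ and a $\sigma$-finite kernel $(\mu_y)$ such that $\mu=\int\mu_y\,\nu(dy)$. The pair $(X,Y)$ has law $f_\theta(x)\mu_y(dx)\nu(dy)$ and only $Y$ is observed. Its density is

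$$h_\theta(y)=\int f(x;\theta)\,\mu_y(dx).$$

*Direct* observation is the case $\nu=\mu$, $\mu_y=\delta_y$. Rounding, censoring, addition of known noise and omission of latent coordinates are other cases. The mechanism need not be tame.

Let $(X_i,Y_i)$ be i.i.d. with true parameter $\theta_0$, and write $h_0=h_{\theta_0}$. For a fixed function $g\ge0$ on $\Theta$, the penalized likelihood is

$$L_n(\theta)=g(\theta)\prod_{i=1}^nh_\theta(Y_i).$$

A *penalized MLE* is any estimator $\bar\theta_n$ such that

$$L_n(\bar\theta_n)\ge e^{-1/n}\sup_\Theta L_n. \tag{1}$$

For consistency we require:

4) $f(x;\theta)\le v(\theta)b(x)$ for all $x,\theta$, where $v\ge1$ and $b$ are finite, $b$ is Borel, and $g\,v^{4k+4}$ is bounded;

5) $g(\theta_0)>0$ and $\mathrm E\log^+\{\tilde b(Y)/h_0(Y)\}<\infty$, where $\tilde b(y)=\int b\,d\mu_y$.

The moment condition in 5) is automatic if $b$ is integrable. If each $f_\theta$ is bounded, one may also take $b=1$ and $v(\theta)=\max(1,\sup_xf_\theta)$. For direct observation the moment condition then reads $\mathrm E\log^+\{1/f_{\theta_0}(X)\}<\infty$.

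Let $H(\theta)=1-\int\sqrt{h_\theta h_0}\,d\nu$ be the squared Hellinger distance. We call $\theta_0$ *identifiable* if $H(\theta)=0$ only for $\theta=\theta_0$, and *separated* if $H(\theta_j)\to0$ implies $\theta_j\to\theta_0$.

## 3 Preliminary Results

We use three published facts.

**(T1)** (van den Dries, 1998.) Tame sets are Borel, and first order definitions preserve tameness. A tame subset of $\mathbb R^k$ is Lebesgue null iff it has empty interior iff its dimension is less than $k$. Tame functions are $C^1$ outside such a set, and are piecewise monotone when $k=1$. The number of connected components is bounded in a tame family, and a tame family of non-empty sets has a tame selection. Tame maps do not increase dimension, and they preserve it if their fibres are finite. Finally, $\dim(\overline A\setminus A)<\dim A$ for non-empty tame $A$.

**(T2)** (Laskowski, 1992.) A tame family of sets is a Vapnik–Chervonenkis (VC) class.

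**(T3)** (Pila and Wilkie, 2006, Corollary 5.2.) Let $(Z_x)$ be a tame family of subsets of $(0,1)^k$ of dimension at most $m$. There is $N$ such that each non-empty $Z_x$ is the union of the images of $N$ maps of class $C^1$ on $(0,1)^m$. These maps have first partial derivatives bounded by 1 and depend tamely on $x$.

Below, $c$ and $C$ are positive constants that may change from line to line. The first two lemmas serve for consistency.

**Lemma 3.1** *Let $(A_z)$ be a tame family of subsets of $\mathbb R^k$. There are finitely many tame families $\Delta^l(z_1,\dots,z_{2k})$ with the following property. If $F$ is finite and non-empty and $\theta\in\bigcap_{z\in F}A_z$, then, for some $l$ and some $z_1,\dots,z_{2k}\in F$,*

$$\theta\in\Delta^l(z_1,\dots,z_{2k})\subset\bigcap_{z\in F}A_z.$$

**Proof.** We use induction on $k$, the case $k=0$ being trivial. For $\eta\in\mathbb R^{k-1}$, let $T_{z,a}(\eta)$ be the $a$-th component from the left of the fibre $(A_z)_\eta\subset\mathbb R$, or the empty set if there is none. By (T1), finitely many values of $a$ suffice.

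Write $\theta=(\theta',t)$. The components that contain $t$ of the fibres $(A_z)_{\theta'}$, $z\in F$, are intervals. Their intersection is thus the intersection of two of them, say $T_{z_1,a_1}(\theta')\cap T_{z_2,a_2}(\theta')$. Hence $\theta'$ belongs, for every $z\in F$, to

$$\{\eta:\ T_{z_1,a_1}(\eta)\cap T_{z_2,a_2}(\eta)\subset(A_z)_\eta\}.$$

These sets form a tame family indexed by $(z_1,a_1,z_2,a_2,z)$. Induction gives a set $\Delta'\ni\theta'$ inside their intersection, whose description uses $2k-2$ further elements of $F$. Take

$$\Delta=\{(\eta,t'):\ \eta\in\Delta',\ t'\in T_{z_1,a_1}(\eta)\cap T_{z_2,a_2}(\eta)\}.\qquad\Diamond$$

**Lemma 3.2** *Let $m$ be a $\sigma$-finite Borel measure, let $b\ge0$ be Borel and $m$-integrable, and let $0<\varepsilon\le1/2$. There is a list of at most $C\varepsilon^{-2k-1}$ Borel functions $\bar f\le b$ such that, whenever $f_\theta\le b$, some member of the list satisfies*

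$$f_\theta\le\bar f,\qquad\int(\bar f-f_\theta)\,dm\le\varepsilon\int b\,dm.$$

*The constant $C$ depends only on $f$.*

**Proof.** We may assume $\int b\,dm>0$. Let $P$ be the normalized restriction of $m(dx)\,dt$ to $\{0<t<b(x)\}$. Apply Lemma 3.1 to the family of all sets $\{\theta\in\Theta:f(x;\theta)>t\}$ and $\{\theta\in\Theta:f(x;\theta)\le t\}$, and call the resulting sets $\Delta$ cells.

Say that $(x,t)$ *crosses* $\Delta$ if $f(x;\theta)\le t<f(x;\theta')$ for some $\theta,\theta'\in\Delta\cap\Theta$. By (T2) the crossing sets form a VC class. By the $\varepsilon$-net theorem (Blumer *et al.*, 1989), some set of $M\le C\varepsilon^{-1}\log(1/\varepsilon)$ points meets every crossing set of $P$-measure greater than $\varepsilon$.

Lemma 3.1 places each $\theta$ in a cell $\Delta\subset\Theta$ that is described by $2k$ of these points and crossed by none of them. There are at most $CM^{2k}\le C\varepsilon^{-2k-1}$ such cells. Put $\bar f=\min(b,\sup_{\theta'\in\Delta}f_{\theta'})$. Every $(x,t)$ with $f_\theta(x)<t<\bar f(x)$ crosses $\Delta$, so these points have $P$-measure at most $\varepsilon$. ◊

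The next two lemmas are the key to efficiency. Assume 1), and fix a bounded open cube $Q_0$ whose closure lies in $U$. A *box* is a product of compact intervals, and its *edges* are its one-dimensional faces. We write $Q(\theta,r)$ for the closed cube with centre $\theta$ and half-side $r$.

**Lemma 3.3** *There is a tame family of sets $Z_x\subset Q_0$ of dimension at most $k-2$, empty if $k=1$, with the following property. For almost every $x$ and every box in $Q_0\setminus Z_x$, the maximum and the minimum of $s(x;\cdot)$ over the box are attained on its edges.*

**Proof.** Fix $i<j$ and a sign. Let $Z_x^{ij\pm}$ be the set of $\theta\in Q_0$ at which the triple $(\pm s(x;\theta),\theta_i,\theta_j)$ has a strict local maximum, for the lexicographic order, within the plane through $\theta$ parallel to the axes $i$ and $j$. This is a first order definition, so the family is tame.

In a given plane, each such point is the unique maximizer over some disc with rational centre and radius. These points are therefore countable, and hence finite in number by tameness. The projection of $Z_x^{ij\pm}$ onto the other $k-2$ coordinates thus has finite fibres, and $\dim Z_x^{ij\pm}\le k-2$. Let $Z_x$ be the union of these sets.

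Suppose that $s(x;\cdot)$ is continuous. Over any box, $(\pm s(x;\theta),\theta_1,\dots,\theta_k)$ has a unique lexicographic maximizer. If two of its coordinates $\theta_i,\theta_j$ were interior to their intervals, it would belong to $Z_x^{ij\pm}$. For a box disjoint from $Z_x$ at most one coordinate is interior, so the maximizer lies on an edge. ◊

Let $\omega_x(r)$ be the supremum of $|s(x;\theta)-s(x;\theta')|$ over $\theta,\theta'\in Q_0$ with $\|\theta-\theta'\|_\infty\le r$.

**Lemma 3.4** *There are measures $\zeta_x$ on $Q_0$, measurable in $x$ and of uniformly bounded mass, such that for almost every $x$, all $r\le1$ and all cubes $Q(\theta,3r)\subset Q_0$,*

$$\Big(\operatorname*{osc}_{Q(\theta,r)}s(x;\cdot)\Big)^2\le Cr^{2-k}\Big\{\int_{Q(\theta,2r)}|\dot s(x;\eta)|^2d\eta+\omega_x(2r)^2\,\zeta_x(Q(\theta,3r))\Big\}. \tag{2}$$

**Proof.** If $Z_x$ is empty, put $\zeta_x=0$. Otherwise apply (T3), after rescaling $Q_0$, and let $\zeta_x$ be the sum of the images of Lebesgue measure on $(0,1)^{k-2}$ under the $N$ maps. For $k=2$ these images are unit point masses. The maps are uniformly Lipschitz, so

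$$\zeta_x(Q(z,r))\ge cr^{k-2}\qquad\text{for all }z\in Z_x,\ r\le1.$$

If $Z_x$ meets $Q(\theta,2r)$, this gives (2), because the oscillation is at most $\omega_x(2r)$.

Suppose that $Z_x$ misses $Q(\theta,2r)$. Consider the box $\prod_i[\theta_i-a_i,\theta_i+a_i']$, where the $a_i,a_i'$ are independent and uniform on $[r,2r]$. It contains $Q(\theta,r)$, and its edges form a connected set. Along each edge $s(x;\cdot)$ is continuous, piecewise monotone and piecewise $C^1$, hence absolutely continuous. Lemma 3.3 and the Cauchy–Schwarz inequality give

$$\Big(\operatorname*{osc}_{Q(\theta,r)}s(x;\cdot)\Big)^2\le\Big(\sum_{\text{edges }e}\int_e|\partial_es|\Big)^2\le Cr\sum_{\text{edges }e}\int_e|\partial_es|^2,$$

where $\partial_e$ is the derivative along $e$. The $k-1$ constant coordinates of an edge have joint density at most $r^{1-k}$. Averaging over the box gives the first term of (2). ◊

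The last lemma takes the place of a compactification of $\Theta$.

**Lemma 3.5** *Assume 1), 3) and direct observation.*

*(a) Almost every $\theta_0\in U$ that is identifiable and has non-singular $I(\theta_0)$ is separated.*

*(b) If $\mu$ is Lebesgue measure and every point of $U$ is identifiable, then $I$ is non-singular almost everywhere in $U$.*

**Proof.** (a) Let $\Theta_1$ be the set of $\theta$ such that, for almost every $x$, the function $s(x;\cdot)$ is $C^1$ near $\theta$. By (T1) and Fubini's theorem, $\Theta\setminus\Theta_1$ is a Borel null set. For $\mathbf x=(x_1,\dots,x_k)$ put

$$\Phi_{\mathbf x}(\theta)=(s(x_1;\theta),\dots,s(x_k;\theta)),\qquad\Gamma_{\mathbf x}=\Big\{\Big(\frac{\theta}{\sqrt{1+|\theta|^2}},\Phi_{\mathbf x}(\theta)\Big):\theta\in\Theta\Big\}.$$

Let $N_{\mathbf x}$ be the union of $\Phi_{\mathbf x}(\Theta\setminus\Theta_1)$ and the projection of $\overline\Gamma_{\mathbf x}\setminus\Gamma_{\mathbf x}$ onto the second factor. Both sets are null by (T1). Since the first factor is bounded, we have the following property:

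(∗) if $\Phi_{\mathbf x}(\theta_j)$ converges to a point outside $N_{\mathbf x}$, then a subsequence of $\theta_j$ converges to a point of $\Theta_1$.

By the inverse function theorem, the points $\theta_0$ near which $\Phi_{\mathbf x}$ is a $C^1$ diffeomorphism and for which $\Phi_{\mathbf x}(\theta_0)\in N_{\mathbf x}$ form a null set. The corresponding set of pairs $(\mathbf x,\theta_0)$ is analytic, hence measurable. By Fubini's theorem, for almost every $\theta_0\in\Theta_1$, almost every $\mathbf x$ with $\det D\Phi_{\mathbf x}(\theta_0)\ne0$ satisfies $\Phi_{\mathbf x}(\theta_0)\notin N_{\mathbf x}$.

Fix such a $\theta_0$, identifiable and with finite non-singular information. Expanding the determinant gives

$$\int\{\det D\Phi_{\mathbf x}(\theta_0)\}^2\,\mu^k(d\mathbf x)=k!\,\det\{I(\theta_0)/4\}>0.$$

Thus $\Phi_{\mathbf x}(\theta_0)\notin N_{\mathbf x}$ for a set of $\mathbf x$ of positive measure.

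Let $H(\theta_j)\to0$. Every subsequence has a further subsequence along which $s(\cdot\,;\theta_j)\to s(\cdot\,;\theta_0)$ almost everywhere. We can then choose $\mathbf x$ with $\Phi_{\mathbf x}(\theta_j)\to\Phi_{\mathbf x}(\theta_0)\notin N_{\mathbf x}$. By (∗), a further subsequence converges to some $\theta_1\in\Theta_1$. Hence $f_{\theta_1}=f_{\theta_0}$ almost everywhere, and $\theta_1=\theta_0$.

(b) Consider the points $\theta\in Q_0$ for which some unit vector $e$ satisfies $e^t\dot s(x;\theta)=0$ for almost every $x$. They form a tame set, since a tame set is null iff it has empty interior. If this set is not null, it contains a ball on which $e=e(\theta)$ can be chosen of class $C^1$.

For almost every $x$, the function $s(x;\cdot)$ is continuous, absolutely continuous on lines, and has a square integrable gradient on this ball. By Fubini's theorem its derivative along the field $e$ vanishes almost everywhere. Straightening the field by a local $C^1$ change of coordinates shows that the function is constant on the flow lines. This contradicts identifiability. ◊

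## 4 Main results

We begin with existence and consistency, for which conditions 1)–3) are not needed.

**Theorem 4.1** *Assume 4) and 5), for an arbitrary observation mechanism. Almost surely, $\sup_\Theta L_n<\infty$ for every $n$, and every penalized MLE satisfies $H(\bar\theta_n)\to0$.*

**Proof.** Let $B\ge1$ and $0<\alpha<1$. Put $S=\{y:\tilde b(y)\le Bh_0(y)\}$ and $m=\int_S\mu_y\,\nu(dy)$, so that $\int b\,dm\le B$. For each $j\ge1$, apply Lemma 3.2 to $m$ and $2^jb$ with $\varepsilon=(2^jBn^2)^{-1}$. The list has $M_j\le C(2^jBn^2)^{2k+1}$ members. For each member put

$$\bar h(y)=\int\bar f\,d\mu_y,\qquad\rho=\int_S\sqrt{\bar hh_0}\,d\nu.$$

The product $\prod_i1_S(Y_i)\{\bar h(Y_i)/h_0(Y_i)\}^{1/2}$ has expectation $\rho^n$. By Markov's inequality, with probability at least $1-\alpha$ it is at most $\alpha^{-1}2^jM_j\rho^n$, simultaneously for all $j$ and all members.

Given $\theta$, choose $j$ with $2^{j-1}\le v(\theta)<2^j$, and take the member associated with $f_\theta$. Then $h_\theta\le\bar h$ and $\int_S(\bar h-h_\theta)\,d\nu\le n^{-2}$. By the Cauchy–Schwarz inequality, $\rho\le1-H(\theta)+1/n$. Condition 4) gives $g(\theta)2^{j(4k+4)}\le C$. Hence, outside an event of probability $\alpha$, if all the $Y_i$ lie in $S$ then

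$$\frac{L_n(\theta)}{\prod_ih_0(Y_i)}\le C\alpha^{-2}(Bn^2)^{4k+2}e^{-2nH(\theta)}\qquad\text{for all }\theta\in\Theta. \tag{3}$$

Letting $B\to\infty$ and $\alpha\to0$ proves boundedness.

Now take $\alpha=n^{-2}$ and $B=e^{\eta n}$ with $\eta>0$. By 5), $\max_{i\le n}\log^+\{\tilde b(Y_i)/h_0(Y_i)\}=o(n)$ almost surely. By the Borel–Cantelli lemma, (3) holds for all large $n$. At $\bar\theta_n$ its left side is at least $g(\theta_0)/e$. Thus $\limsup H(\bar\theta_n)\le(2k+1)\eta$, and $\eta$ is arbitrary. ◊

We turn to the speed of convergence. For $\theta_0\in U$ write $s_0=s(\cdot\,;\theta_0)$, $\dot s_0=\dot s(\cdot\,;\theta_0)$, and

$$u_\tau=s(\cdot\,;\theta_0+\tau)-s_0,\qquad R_\varepsilon=\sup_{|\tau|\le\varepsilon}|u_\tau-\tau^t\dot s_0|.$$

We call $\theta_0$ *regular* if $I(\theta_0)$ is finite and

$$\int R_\varepsilon^2\,d\mu=o(\varepsilon^2)\qquad\text{as }\varepsilon\to0. \tag{4}$$

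This strengthens differentiability in quadratic mean by placing the supremum inside the integral.

**Theorem 4.2** *Under 1)–3), almost every point of $U$ is regular.*

**Proof.** It suffices to work in one cube $Q_0$. By Lemma 3.4, for small $\varepsilon$,

$$\varepsilon^{-2}R_\varepsilon^2\le C\,(A_\varepsilon+B_\varepsilon+|\dot s_0|^2), \tag{5}$$

where $A_\varepsilon(x)$ is the average of $|\dot s(x;\cdot)|^2$ over $Q(\theta_0,2\varepsilon)$ and

$$B_\varepsilon(x)=\varepsilon^{-k}\omega_x(2\varepsilon)^2\,\zeta_x(Q(\theta_0,3\varepsilon)).$$

For almost every $\theta_0$, the function $s(x;\cdot)$ is $C^1$ near $\theta_0$ for almost every $x$. Then $R_\varepsilon/\varepsilon\to0$ and $A_\varepsilon\to|\dot s_0|^2$ almost everywhere. By 3), almost every $\theta_0$ is also a Lebesgue point of $\operatorname{tr}I$, so that $\int A_\varepsilon\,d\mu\to\int|\dot s_0|^2d\mu<\infty$. By Scheffé's lemma, $A_\varepsilon$ converges in $L^1(\mu)$.

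To treat $B_\varepsilon$, introduce the measures

$$\lambda_l=\int\omega_x(1/l)^2\,\zeta_x\,\mu(dx),\qquad l=1,2,\dots$$

By 1), $\omega_x(1/l)\to0$ for almost every $x$. By 2), $\omega_x(1/l)^2\le\sup_{Q_0}f(x;\cdot)$ is dominated by an integrable function. Hence $\lambda_l(Q_0)\to0$.

Let $\lambda_l'$ be the density of the absolutely continuous part of $\lambda_l$. The differentiation theorem for measures gives, for almost every $\theta_0$,

$$\limsup_{\varepsilon\to0}\int B_\varepsilon\,d\mu\le6^k\inf_l\lambda_l'(\theta_0).$$

The right side vanishes almost everywhere, since its integral over $Q_0$ is at most $6^k\inf_l\lambda_l(Q_0)=0$.

For almost every $\theta_0$, the right side of (5) therefore converges in $L^1(\mu)$, while the left side tends to zero almost everywhere. The generalized dominated convergence theorem gives (4). ◊

At a regular point, the score and the information of the observed variable are

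$$\dot\ell(Y)=\mathrm E\Big[\frac{2\dot s_0(X)}{s_0(X)}\,\Big|\,Y\Big],\qquad J=\mathrm E\big[\dot\ell(Y)\dot\ell(Y)^t\big].$$

For direct observation $J=I(\theta_0)$. Put $S_n=n^{-1/2}\sum_i\dot\ell(Y_i)$.

**Theorem 4.3** *Assume 1), and let $\theta_0\in U$ be regular. Consider any observation mechanism for which $J$ is non-singular, and any $g$ that is positive and continuous at $\theta_0$. If $\bar\theta_n$ satisfies (1) with probability tending to one and $\bar\theta_n\to\theta_0$ in probability, then*

$$\sqrt n(\bar\theta_n-\theta_0)=J^{-1}S_n+o_P(1)\xrightarrow{\mathcal L}\mathcal N(0,J^{-1}),\qquad2\log\frac{L_n(\bar\theta_n)}{L_n(\theta_0)}\xrightarrow{\mathcal L}\chi^2_k. \tag{6}$$

The linear representation in (6) characterizes asymptotically efficient estimators (van der Vaart, 1998, Lemma 8.14). The choice $g=1$ gives the ordinary MLE.

**Proof.** Since $s_0$ and $s_0+u_\tau$ have norm one in $L^2(\mu)$, (4) gives

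$$2\int s_0u_\tau\,d\mu=-\int u_\tau^2\,d\mu=-\tfrac14\tau^tI(\theta_0)\tau+o(|\tau|^2). \tag{7}$$

In particular $\int s_0\dot s_0\,d\mu=0$, and so $\mathrm E\dot\ell(Y)=0$.

When $0<h_0(y)<\infty$, define $\langle u,u'\rangle_y=h_0(y)^{-1}\int uu'\,d\mu_y$. Then

$$\|s_0\|_y=1,\qquad\langle s_0,u\rangle_Y=\mathrm E[(u/s_0)(X)\mid Y],\qquad\mathrm E\|u\|_Y^2\le\int u^2d\mu.$$

The last relation is an equality if $u$ vanishes wherever $s_0$ does, as is the case for $\tau^t\dot s_0$. Put $D_y(u)=\|s_0+u\|_y-1-\langle s_0,u\rangle_y$, so that

$$W_\tau(y):=\sqrt{h_{\theta_0+\tau}(y)/h_0(y)}-1=\langle s_0,u_\tau\rangle_y+D_y(u_\tau).$$

For $u\ne-s_0$, the gradient of $D_y$ at $u$ is $(s_0+u)/\|s_0+u\|_y-s_0$. Its norm is at most $2\min(1,\|u\|_y)$. Together with Taylor's formula for the square root, this gives

$$|D_y(u)-D_y(u')|\le2\min\{1,\max(\|u\|_y,\|u'\|_y)\}\,\|u-u'\|_y, \tag{8}$$

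$$\big|2D_y(u)-\|u\|_y^2+\langle s_0,u\rangle_y^2\big|\le C\|u\|_y^2\min(1,\|u\|_y). \tag{9}$$

Finally, set

$$V(y)=\big\||\dot s_0|\big\|_y,\qquad G_\varepsilon(y)=\|R_\varepsilon\|_y,\qquad\kappa(\varepsilon)=\sup_{\varepsilon'\le\varepsilon}\|R_{\varepsilon'}\|_{L^2(\mu)}/\varepsilon'.$$

We have $\mathrm EV^2<\infty$, $\mathrm EG_\varepsilon^2\le\kappa(\varepsilon)^2\varepsilon^2$, and $\kappa(\varepsilon)\to0$.

*Step 1: the linear part.* Let $r_\tau=(u_\tau-\tau^t\dot s_0)/s_0$ on $\{s_0>0\}$. Then

$$\sum_i\langle s_0,u_\tau\rangle_{Y_i}=\tfrac12\sqrt n\,\tau^tS_n+n\int s_0u_\tau\,d\mu+M_n(\tau),$$

where $M_n(\tau)$ is the conditional expectation of $\sum_i\{r_\tau(X_i)-\mathrm Er_\tau(X)\}$ given $Y_1,\dots,Y_n$.

The functions $r_\tau$ form a tame family, hence a VC subgraph class by (T2). They are continuous in $\tau$, and for $|\tau|\le\varepsilon$ they have the envelope $R_\varepsilon/s_0$. For such a class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Conditioning can only decrease this expected supremum, by Jensen's inequality. Therefore

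$$\mathrm E\sup_{|\tau|\le\varepsilon}|M_n(\tau)|\le C\kappa(\varepsilon)\sqrt n\,\varepsilon. \tag{10}$$

*Step 2: the non-linear part.* By (8), for $|\tau|\le\varepsilon$,

$$|D_y(u_\tau)-D_y(\tau^t\dot s_0)|\le\Xi_\varepsilon(y):=2\min\{1,\varepsilon V(y)+G_\varepsilon(y)\}\,G_\varepsilon(y).$$

For small $\varepsilon$ we have $\mathrm E\Xi_\varepsilon\le C\kappa(\varepsilon)\varepsilon^2$ and $\mathrm E\Xi_\varepsilon^2\le4\kappa(\varepsilon)^2\varepsilon^2$. With (10), it follows that

$$T_n(\varepsilon)=\sup_{|\tau|\le\varepsilon}|M_n(\tau)|+\Big|\sum_i\{\Xi_\varepsilon(Y_i)-\mathrm E\Xi_\varepsilon\}\Big|$$

has expectation at most $C\kappa(\varepsilon)\sqrt n\,\varepsilon$.

Choose $\eta_n\to0$ such that $\eta_n\ge n^{-1/2}$ and $\mathrm P(|\bar\theta_n-\theta_0|>\eta_n)\to0$. Let $\varepsilon_j=2^j/\sqrt n$ for $j\ge0$. Then

$$\mathrm E\sum_{j:\ \varepsilon_j\le2\eta_n}4^{-j}T_n(\varepsilon_j)\le C\kappa(2\eta_n)\to0.$$

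For $|\tau|\le\eta_n$, the least $j$ with $|\tau|\le\varepsilon_j$ satisfies $\varepsilon_j\le2\eta_n$ and $4^j\le4(1+n|\tau|^2)$. Hence, uniformly in $|\tau|\le\eta_n$,

$$|M_n(\tau)|+\sum_i|D_{Y_i}(u_\tau)-D_{Y_i}(\tau^t\dot s_0)|=o_P(1)(1+n|\tau|^2).$$

Moreover $\mathrm E[V^2\min(1,\eta_nV)]\to0$. By (9) and the law of large numbers, with the same uniformity,

$$2\sum_iD_{Y_i}(\tau^t\dot s_0)=\tfrac n4\tau^t\{I(\theta_0)-J\}\tau+o_P(1)\,n|\tau|^2.$$

When we add the two parts and use (7), the complete data information cancels:

$$2\sum_iW_\tau(Y_i)=\sqrt n\,\tau^tS_n-\tfrac n4\tau^tJ\tau+o_P(1)(1+n|\tau|^2). \tag{11}$$

*Step 3: the rate.* The unpenalized log-likelihood ratio satisfies

$$\Lambda_n(\tau)=2\sum_i\log\{1+W_\tau(Y_i)\}\le2\sum_iW_\tau(Y_i).$$

Let $\bar\tau=\bar\theta_n-\theta_0$. By (1) and the continuity of $g$, $\Lambda_n(\bar\tau)\ge-o_P(1)$. Since $S_n=O_P(1)$ and $J$ is positive definite, (11) gives $\sqrt n\,\bar\tau=O_P(1)$.

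*Step 4: the limit.* Fix $K$ and put $\varepsilon=K/\sqrt n$. By the triangle inequality and (8), for $|\tau|\le\varepsilon$,

$$|W_\tau-\tfrac12\tau^t\dot\ell|\le G_\varepsilon+2\varepsilon V\min(1,\varepsilon V).$$

The right side has second moment $o(1/n)$. Also $\max_i|\dot\ell(Y_i)|=o_P(\sqrt n)$. Thus, uniformly in $|\tau|\le\varepsilon$,

$$\max_i|W_\tau(Y_i)|=o_P(1),\qquad\sum_iW_\tau(Y_i)^2=\tfrac n4\tau^tJ\tau+o_P(1).$$

Expanding the logarithm and using (11), we obtain

$$\sup_{|\tau|\le K/\sqrt n}\Big|\Lambda_n(\tau)-\sqrt n\,\tau^tS_n+\tfrac n2\tau^tJ\tau\Big|=o_P(1). \tag{12}$$

Let $\tau^*=J^{-1}S_n/\sqrt n$. By (1), $\Lambda_n(\bar\tau)\ge\Lambda_n(\tau^*)-o_P(1)$. Then (12) gives $n(\bar\tau-\tau^*)^tJ(\bar\tau-\tau^*)=o_P(1)$ and $2\Lambda_n(\bar\tau)=S_n^tJ^{-1}S_n+o_P(1)$. The central limit theorem completes the proof. ◊

Combining the three theorems with Lemma 3.5(a) gives the following statement.

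**Corollary 4.1** *Assume 1)–3). There is a Lebesgue null set, depending on neither the penalty nor the mechanism, outside which every $\theta_0\in U$ has the following property. Suppose that 4) and 5) hold, that $g$ is continuous at $\theta_0$, and that $J$ is non-singular. Suppose also that $\theta_0$ is separated or, in the case of direct observation, merely identifiable. Then the penalized MLE over the whole of $\Theta$ is strongly consistent and satisfies (6).*

For Lebesgue densities, non-singularity is automatic almost everywhere and the penalty can be written down once and for all.

**Corollary 4.2** *Consider a directly observed tame family of Lebesgue densities, each of them bounded, that satisfies 1)–3). Suppose that every $\theta\in U$ is identifiable and has $\int f_\theta\log^+(1/f_\theta)<\infty$. Then the penalized MLE with*

$$g(\theta)=\max\big(1,\ \sup_xf(x;\theta)\big)^{-4k-4}$$

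*is strongly consistent and satisfies (6) at almost every $\theta_0\in U$.*

**Proof.** This $g$ is positive and tame, hence continuous almost everywhere. Apply Lemma 3.5(b) and Corollary 4.1 with $b=1$. ◊

## 5 Remark on generalization

We now return to the extension suggested by Ciuperca *et al.* (2003). Let $\phi_\xi$ be a tame family of densities, each of them bounded. Suppose that it satisfies 1)–3) on an open set $U_0$, and that $\int\phi_\xi\log^+(1/\phi_\xi)\,d\mu<\infty$ for $\xi\in U_0$. Put $v_0(\xi)=\max(1,\sup_x\phi_\xi)$. Let $g_0$ be positive and continuous, with $g_0v_0^N$ bounded for every $N$. Consider direct observation of

$$f_\theta=\sum_{j=1}^p\pi_j\phi_{\xi_j},\qquad g(\theta)=\prod_{j=1}^pg_0(\xi_j),$$

with the $\xi_j$ ordered by their first coordinates. Let $U$ be the set where this ordering is strict, the weights are positive and all $\xi_j\in U_0$.

Conditions 1) and 2) pass to the mixture. So does 3), because

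$$\frac{|\nabla_{\xi_j}f_\theta|^2}{f_\theta}\le\frac{|\nabla\phi_{\xi_j}|^2}{\phi_{\xi_j}},\qquad\frac{|\partial_{\pi_j}f_\theta|^2}{f_\theta}\le\frac{2\phi_{\xi_j}}{\pi_j}+\frac{2\phi_{\xi_p}}{\pi_p}.$$

Condition 4) holds with $b=1$ and $v=\max_jv_0(\xi_j)$, and 5) follows from $f_\theta\ge\pi_j\phi_{\xi_j}$. The penalized MLE is therefore Hellinger consistent throughout $U$. It is efficient at almost every point of $U$ that is identifiable and has non-singular information. The normal kernel with an inverted gamma penalty is a special case.

In transformation models there are no irregular points. Let $f_\theta(x)=(\det A)^{-1}\phi(A^{-1}(x-m))$ with $\phi$ tame, where $\theta=(m,A)$ and $A$ is lower triangular with positive diagonal. The group acts transitively on the parameters by affine maps, and this action preserves (4). Under 1)–3) one point is regular by Theorem 4.2, so all points are.

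## 6 Examples

The first example is an application. The other two show that two restrictions in our results are necessary.

**Example 1 (mixtures of extreme value regressions).** Let the covariate $z$ satisfy $\mathrm E|z|^2<\infty$, and let $\mu$ be the product of its law with Lebesgue measure. Take the kernel

$$\phi(z,y;\beta,\sigma,\gamma)=\sigma^{-1}t^{1+\gamma}e^{-t},\qquad t=(1+\gamma w)^{-1/\gamma},\qquad w=(y-\beta^tz)/\sigma.$$

It is set to zero when $1+\gamma w\le0$, and $t=e^{-w}$ when $\gamma=0$. We take $\sigma>0$ and $\gamma>-1/2$.

The kernel is tame and continuous in the parameters. Locally in $(\sigma,\gamma)$ it is at most $C(1+|w|)^{-1-c}$, which gives 2) and the logarithmic moment condition. Its information is locally bounded, by the formulas of Prescott and Walden (1980) and the moment assumption on $z$. Section 5 therefore applies, for any number of components.

For $\gamma<0$ the support moves with the parameter, and the score of the kernel has only the moments of order less than $1/|\gamma|$. Thus the kernel violates the Lipschitz condition on the log-density and, for $\gamma$ near $-1/2$, the moment conditions of order greater than $k$.

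**Example 2 (the null set is needed).** Let $\Theta$ be the closed ball of radius 2 in $\mathbb R^3$, and let $g=1$. We observe $X'\sim\mathcal N(\theta,\mathrm{Id})$ and an independent $W\in[-1,1]\setminus\{0\}$ with density

$$\tfrac12\{1+\operatorname{sign}(w)\,\psi(|w|,\theta)\},\qquad\psi(t,\theta)=\tfrac12\big(1-2t^{-5}|\theta-te_1|\big)_+,$$

where $e_1=(1,0,0)^t$. The model is tame, and it satisfies 1)–3) because $\int|\nabla_\theta\psi|^2d\theta\le Ct^5$. The set $\{t:\psi(t,\theta)>0\}$ has length $O(|\theta|^5)$. Hence the model is differentiable in quadratic mean at $\theta_0=0$, with identity information. The MLE is consistent by Theorem 4.1.

Let $\theta_0=0$ and let $\bar X'$ be the sample mean. With a fixed positive probability, $\sqrt n\bar X'$ has its first coordinate in $[1,2]$ and lies within $1/2$ of the first axis. On this event, except with vanishing probability, some $W_i>0$ lies within $n^{-3/4}$ of the first coordinate of $\bar X'$, and the $|W_j|$ are at least $n^{-9/4}$ apart.

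At $\theta=W_ie_1$ the factors involving the $W_j$ then gain $\log(3/2)$ in log-likelihood. The normal factors lose at most $1/8+o(1)$ from their maximum. The MLE must therefore lie in the horn $\{\theta:\psi(t,\theta)>0\text{ for some }t\}$. After scaling by $\sqrt n$, this horn shrinks to a half-line on bounded sets. The MLE thus has no non-degenerate normal limit.

**Example 3 (tameness is needed).** Let $\Theta=[0,1]^3$, $g=1$ and $a(\theta)=(1+\theta_1)/4$. Fix a smooth function $\psi$ supported in the unit ball of $\mathbb R^3$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on the ball of radius $1/4$. Put $m_1=2$, $r_j=2^{-j}m_j^{-2}$ and $m_{j+1}=8m_j/r_j$. Let $\psi_j$ be the $\mathbb Z^3$-periodic version of $\psi(\cdot/r_j)$, and set $\psi_0=0$, $m_0=0$.

We observe $X'\sim\mathcal N(\theta,\mathrm{Id})$ and an independent pair $(T,W)$. The index $T$ has a known law on $\{0,1,\dots\}$. Given $T=j$, the variable $W\in[0,1)^3$ has density $1+a(\theta)\psi_j(w-m_j\theta)$.

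The density is smooth in $\theta$ and has an integrable envelope. The index $j$ contributes at most $Cm_j^2r_j=C2^{-j}$ to the information, which is therefore continuous and positive definite. Conditions 1)–5) hold and every point is separated.

We choose the law of $T$ in successive finite blocks. Take $n_1\ge100$ and $n_l\ge n_{l-1}^8$, so large that the log-densities of the earlier blocks have their first two derivatives bounded by $\log n_l$. Block $l$ consists of $n_l^3$ new, equally likely indices with $m_j\ge n_l$, and has total probability $n_l^{-1/4}$. The remaining mass is put at 0.

Let $\theta_0$ be any interior point and let $n=n_l$. With probability tending to one, no later block occurs, and block $l$ occurs $N\sim n^{3/4}$ times with distinct indices. The corresponding factor of the likelihood is at most $\{1+a(\theta)\}^N$.

This bound is attained in every ball of radius $2/n$ inside $\Theta$. Indeed, for any $w$, every ball of radius $2/m_j$ contains a ball of radius $2/m_{j+1}$ on which $\psi_j(w-m_j\theta)=1$, and we may treat the indices in increasing order.

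A suitable point near $\theta_0+n^{-1/3}e_1$ therefore gains at least $cn^{5/12}$ in the logarithm of this factor over every point within $n^{-2/5}$ of $\theta_0$. The logarithm of the other factors varies by only $O_P(n^{1/3}\log n)$ over this range. Hence $\mathrm P(|\bar\theta_n-\theta_0|\le n^{-2/5})\to0$ along $n_l$. The MLE is not $\sqrt n$-consistent at any interior point.

## 7 Concluding remarks

For tame densities that are continuous in the parameter and locally admit an integrable envelope, local integrability of the Fisher information replaces the usual regularity conditions at almost every parameter. Together with a fixed penalty, this carries the consistency and efficiency programme of Ciuperca *et al.* (2003) from normal mixtures to general tame models, under the conditions of Corollary 4.1. Example 3 shows that smoothness cannot replace tameness.

The results have limits. The exceptional null set is not described, so at one prescribed parameter (4) and separation must still be checked. For incomplete data, the local conditions concern the complete data model, and separation is an assumption. It follows from identifiability when $\Theta$ is compact and $f(x;\cdot)$ is continuous on $\Theta$. Finally, models with moving jumps or infinite information are covered only by Theorem 4.1. Lemma 3.3 does not involve the information, and it may be useful for determining their exact rates.
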